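# A Direct Proof of Consistency for Multi-Class Classification with Rejection under Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

*Classification with rejection* (CwR) lets a classifier pay a fixed cost instead of predicting a label. Cao et al. built a surrogate for $K$-class CwR from any $(K+1)$-class loss, and stated that it is consistent for every cost if and only if that loss is classification-calibrated. Their proof imports the general theorem that calibration implies consistency. In this paper, we give a short proof from the definitions. First, we prove sufficiency for arbitrary losses by comparing a nearly optimal model with countably many constant predictions. Then, we show that the exact condition for consistency is calibration on the distributions that give the reject class probability at most $1/2$. This yields the stated equivalence for label-symmetric losses, a hypothesis that the original proof uses tacitly. Finally, a convex counterexample shows that the hypothesis cannot be dropped.

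## 1 Introduction

When a wrong prediction is expensive, it can be better to make none. *Classification with rejection* (CwR) models this choice by charging $1$ for an error and $c$ for an abstention [3]. The resulting zero-one-$c$ loss is discontinuous, so models are trained with a surrogate. The surrogate is *consistent* if driving its risk to the infimum does the same to the zero-one-$c$ risk.

Mozannar and Sontag [5] obtained a surrogate from the cross entropy loss by treating rejection as an extra class. Cao et al. [1] allowed any $(K+1)$-class loss $\Phi$ in its place:

$$L_c^\Phi(u,y)=\Phi(u,y)+(1-c)\,\Phi(u,K+1).$$

Their main result [1, Theorem 4] states that $L_c^\Phi$ is consistent for all $c\in[0,1]$ if and only if $\Phi$ is classification-calibrated.

The substantial step is to pass from calibration, which concerns one posterior at a time, to the convergence of risks. Cao et al. construct an augmented distribution and take this step from Ramaswamy and Agarwal [6, Theorem 3]. That theorem follows Tewari and Bartlett [9] and Zhang [11], who make calibration uniform over the simplex and then derive a regret transfer bound. Steinwart [8] showed that uniformity is unnecessary for a bounded target loss. His approach, which is the closest to ours, uses a pointwise calibration function and measurable near-minimizers of the conditional risk. Charusaie et al. [2] and Mao et al. [4] gave direct reductions for deferral and abstention, but these either concern exact minimizers or assume a regret bound for $\Phi$.

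In this paper, we take this step with one observation: a nearly optimal model gains little by switching to a fixed score vector wherever that vector does better. Our contributions are the following:

- We prove the sufficiency of calibration with no continuity, convexity, boundedness or symmetry assumption on $\Phi$. The only outside facts used are monotone and bounded convergence and the separability of subsets of Euclidean space.
- We give a necessary and sufficient condition for consistency that holds for every $\Phi$. For symmetric losses we deduce the equivalence stated in [1], under any tie-breaking rule.
- We show that the "only if" part of [1, Theorem 4] is false for unrestricted $\Phi$, so it cannot be proved as literally stated.

## 2 Preliminaries

In this section, we fix the notation and recall calibration and consistency.

### 2.1 Classification with Rejection

Let $\mathcal X$ be a nonempty measurable space and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. For a distribution of $(x,y)$ on $\mathcal X\times\mathcal Y$, let $\eta(x)$ be the vector of class-posterior probabilities. A classifier is a measurable map $f:\mathcal X\to\{1,\dots,K+1\}$, where $K+1$ means rejection. Given $c\in[0,1]$, the loss $\ell_{01c}$ is $c$ for a rejection, $0$ for a correct label and $1$ for a wrong label. We write $R_{01c}(f)$ for its expectation and $R_{01c}^*$ for the infimum over $f$.

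### 2.2 Calibrated Surrogate Losses

Let $\Phi:\mathbb R^{K+1}\times\{1,\dots,K+1\}\to[0,\infty)$ be Borel measurable, and put $\boldsymbol\Phi(u)=(\Phi(u,j))_{j=1}^{K+1}$. The link $\varphi(u)$ returns the index of a largest coordinate of $u$, with ties broken by any fixed Borel rule. We write $\max w$ for the largest coordinate of $w$, and $\Delta$ for the probability simplex in $\mathbb R^{K+1}$.

**Definition 1.** ($\ell_{01}$-Calibration [1, 9, 11]) The loss $\Phi$ is *calibrated at* $w\in[0,\infty)^{K+1}$ if

$$\inf_{u:\ w_{\varphi(u)}<\max w}w^\top\boldsymbol\Phi(u)\;>\;\inf_u w^\top\boldsymbol\Phi(u),$$

where $\inf\emptyset=\infty$. It is *$\ell_{01}$-calibrated* if it is calibrated at every $p\in\Delta$.

Multiplying $w$ by a positive constant does not change this condition. Call a sequence $(u_n)$ *$w$-minimizing* if $w^\top\boldsymbol\Phi(u_n)\to\inf_u w^\top\boldsymbol\Phi(u)$. The two infima agree exactly when some $w$-minimizing sequence has $w_{\varphi(u_n)}<\max w$ infinitely often. Calibration at $w$ is therefore equivalent to the following statement:

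$$\text{every $w$-minimizing sequence has } w_{\varphi(u_n)}=\max w\text{ for all large }n.\tag{1}$$

Such sequential formulations are standard; see, e.g., Wang and Scott [10].

### 2.3 Consistency in Classification with Rejection

For a measurable model $g:\mathcal X\to\mathbb R^{K+1}$, let $R(g)=\mathbb E[L_c^\Phi(g(x),y)]$ and $R^*=\inf_gR(g)$. Constant models have finite risk, so $R^*$ is finite.

**Definition 2.** ($\ell_{01c}$-Consistency) The surrogate $L_c^\Phi$ is *$\ell_{01c}$-consistent* if, for every distribution and every sequence of models $(g_n)$,

$$R(g_n)\to R^*\quad\Longrightarrow\quad R_{01c}(\varphi\circ g_n)\to R_{01c}^*.$$

Definition 3 of [1] asks only that some link have this property, while the method and the proofs in [1] use the argmax link. Fixing that link strengthens the sufficiency statement, and Example 2 shows that necessity fails if the link is left free. Table 1 compares the routes to consistency.

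Table 1: Routes from a property of $\Phi$ to a guarantee for the surrogate.

| Argument | Hypothesis on $\Phi$ | Covers minimizing sequences | Free of calibration functions and regret bounds |
|---|---|:-:|:-:|
| [1], through [6, 9, 11] | Calibration | ✓ | × |
| General theory of [8] | Calibration | ✓ | × |
| [2, Proposition 2] | Minimizers are Bayes optimal | × | ✓ |
| [4, Theorem 3] | Concave regret bound | ✓ | × |
| This paper | Calibration | ✓ | ✓ |

## 3 Classification with Rejection as Weighted Classification

In this section, we express both risks through the weight vector

$$w(x)=(\eta_1(x),\dots,\eta_K(x),\,1-c).$$

Given $x$, decision $j$ has expected cost $1-w_j(x)$, whether it is a label or a rejection. Conditioning on $x$ thus gives

$$R(g)=\mathbb E\big[w(x)^\top\boldsymbol\Phi(g(x))\big],\qquad R_{01c}(f)-R_{01c}^*=\mathbb E\big[\max w(x)-w_{f(x)}(x)\big].\tag{2}$$

This is the computation behind Chow's rule [3] and the reductions in [1, 2, 4, 5].

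As $\eta$ and $c$ vary, the normalized weights $(\eta,1-c)/(2-c)$ fill exactly the set

$$\mathcal P=\{p\in\Delta:\ p_{K+1}\le1/2\}.$$

Indeed, $(1-c)/(2-c)\le1/2$, and each $p\in\mathcal P$ arises from

$$\eta=\frac{(p_1,\dots,p_K)}{1-p_{K+1}},\qquad c=\frac{1-2p_{K+1}}{1-p_{K+1}}\in[0,1].\tag{3}$$

## 4 Theoretical Analysis

In this section, we first characterize consistency for arbitrary and for symmetric losses. We then show why the statement in [1] needs to be qualified.

### 4.1 Necessary and Sufficient Conditions for $\ell_{01c}$-Consistency

**Theorem 1.** The surrogate $L_c^\Phi$ is $\ell_{01c}$-consistent for every $c\in[0,1]$ if and only if $\Phi$ is calibrated at every $p\in\mathcal P$. In particular, every $\ell_{01}$-calibrated loss gives a consistent surrogate for every cost.

The proof is in Appendix A, and its idea is as follows. Comparison with constant score vectors shows that, along a subsequence, $(g_n(x))$ is $w(x)$-minimizing for almost every $x$. By (1), the decision at $x$ is eventually optimal, and bounded convergence finishes the argument. Necessity follows by taking the label independent of $x$.

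To pass from $\mathcal P$ to $\Delta$, we need the loss to treat the classes alike. A permutation $\sigma$ of $\{1,\dots,K+1\}$ acts on vectors by $(\sigma u)_{\sigma(j)}=u_j$.

**Definition 3.** (Symmetric Loss) The loss $\Phi$ is *symmetric* if $\Phi(\sigma u,\sigma(j))=\Phi(u,j)$ for all $\sigma$, $u$ and $j$.

The base losses named in [1] are all symmetric: cross entropy, generalized cross entropy, mean absolute error, focal loss, and the pairwise and one-versus-all losses.

**Theorem 2.** For a symmetric loss $\Phi$, the surrogate $L_c^\Phi$ is $\ell_{01c}$-consistent for every $c\in[0,1]$ if and only if $\Phi$ is $\ell_{01}$-calibrated.

The proof is in Appendix B. The necessity argument in [1, Appendix D] asserts that the set of posteriors at which calibration fails is closed under permutations, and this is where symmetry enters. If that closure property is assumed instead, the equivalence is immediate from Theorem 1, since every $p\in\Delta$ has a permutation in $\mathcal P$. Appendix B needs a few more lines only because a tie-breaking rule does not commute with permutations.

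### 4.2 Counterexamples to Unrestricted Necessity

Let $e_j$ denote the $j$-th standard basis vector, $\|\cdot\|$ the Euclidean norm, and $a_+=\max(a,0)$.

**Example 1.** (Symmetry cannot be dropped) Consider the convex loss

$$\Phi(u,y)=\|u-e_y\|^2\quad(y\le K),\qquad \Phi(u,K+1)=2\,|1-u_{K+1}|.$$

For $w=(\eta,t)$ with $t=1-c\in[0,1]$, expanding the squares gives

$$w^\top\boldsymbol\Phi(u)=\|u-w\|^2+4t\,(u_{K+1}-1)_++\big(1+2t-\|w\|^2\big).$$

The first two terms are nonnegative and vanish at $u=w$. Hence every $w$-minimizing sequence converges to $w$, which implies (1). By Theorem 1, $L_c^\Phi$ is consistent for every $c\in[0,1]$. However, at $p=e_{K+1}$ the vector $u=2e_1+e_{K+1}$ has zero loss and predicts class $1$. Thus $\Phi$ is not $\ell_{01}$-calibrated.

**Example 2.** (The link cannot be left free) The loss $\|u-e_j\|^2$ is $\ell_{01}$-calibrated, since its $p$-minimizing sequences converge to $p$. Substituting $-u$ for $u$ in Theorem 1, the symmetric loss $\Phi(u,j)=\|u+e_j\|^2$ gives consistent surrogates under the link $u\mapsto\varphi(-u)$. Yet it violates Definition 1 at $p=e_1$, where the minimizer $-e_1$ does not predict class $1$.

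## 5 Conclusion

In this paper, we proved the consistency of the CwR surrogates of Cao et al. directly from calibration. The proof needs no augmented distribution, uniform calibration, regret bound or measurable selection. It also identifies calibration on $\mathcal P$ as the exact condition for consistency. This condition coincides with $\ell_{01}$-calibration for symmetric losses and is strictly weaker in general.

## A Proof of Theorem 1

We borrow two classical devices from the theory of integral functionals [7, Chapter 14]: modifying a function on a measurable set, and testing against a countable dense set. No result of that theory is needed.

*Proof of sufficiency.* Fix $c$ and a distribution, write $C_x(u)=w(x)^\top\boldsymbol\Phi(u)$, and let $R(g_n)\to R^*$. It suffices to show that every subsequence has a further subsequence along which $R_{01c}(\varphi\circ g_n)\to R_{01c}^*$. We may therefore assume that $R(g_n)\le R^*+2^{-n}$.

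Fix $v\in\mathbb R^{K+1}$, and change $g_n$ to $v$ on the measurable set $\{x:C_x(v)<C_x(g_n(x))\}$. The new model still has risk at least $R^*$, so by (2) the decrease in risk satisfies

$$\mathbb E\big[\big(C_x(g_n(x))-C_x(v)\big)_+\big]\le2^{-n}.$$

The sum over $n$ of these integrands has finite expectation, so its terms tend to zero almost surely. That is,

$$\limsup_n C_x(g_n(x))\le C_x(v)\quad\text{for almost every }x.\tag{4}$$

Every subset of $\mathbb R^{K+1}$ is separable, so there is a countable set $V$ such that $\boldsymbol\Phi(V)$ is dense in $\boldsymbol\Phi(\mathbb R^{K+1})$. Since $C_x(u)$ is linear in $\boldsymbol\Phi(u)$, we have $\inf_{v\in V}C_x(v)=\inf_uC_x(u)$ for every $x$. Outside a single null set, (4) holds for all $v\in V$, and so $(g_n(x))$ is $w(x)$-minimizing.

As $w(x)/(2-c)\in\mathcal P$, statement (1) shows that, for almost every $x$, the quantity $\max w(x)-w_{\varphi(g_n(x))}(x)$ is eventually zero. It lies in $[0,1]$, so bounded convergence and (2) give $R_{01c}(\varphi\circ g_n)\to R_{01c}^*$. □

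*Proof of necessity.* Let $p\in\mathcal P$ and let $(u_n)$ be $p$-minimizing. Choose $\eta$ and $c$ by (3), and draw $y$ from $\eta$ independently of $x$, so that $w(x)\equiv(2-c)p$. By (2), every model has risk at least $(2-c)\inf_up^\top\boldsymbol\Phi(u)$, and the constant models $g_n\equiv u_n$ approach this value. Hence $R(g_n)\to R^*$. Consistency and (2) give $\max p-p_{\varphi(u_n)}\to0$. This sequence takes finitely many values, so it is eventually zero, which is (1). □

## B Proof of Theorem 2

The argument uses the familiar device of exchanging two coordinates, as in [11].

*Proof.* By Theorem 1, it remains to show that a symmetric loss calibrated on $\mathcal P$ is calibrated on $\Delta$. Symmetry gives $(\sigma p)^\top\boldsymbol\Phi(\sigma u)=p^\top\boldsymbol\Phi(u)$, so $\sigma$ maps $p$-minimizing sequences to $\sigma p$-minimizing sequences.

Suppose calibration fails at $p\in\Delta$. Passing to a subsequence in (1), we find a class $j$ with $p_j<\max p$ and a $p$-minimizing sequence $(u_n)$ with $(u_n)_j=\max u_n$ for all $n$. These properties do not involve tie-breaking, so they are preserved by relabeling the classes. One of the $K\ge2$ classes other than $j$ has probability at most $1/2$, and we relabel so that it becomes class $K+1$. Now $p\in\mathcal P$ and $j\ne K+1$.

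By calibration at $p$, we can pass to a subsequence on which $\varphi(u_n)$ equals a fixed class $i$ with $p_i=\max p>p_j$. Coordinates $i$ and $j$ of $u_n$ are both maximal, so the transposition $\tau=(i\ j)$ fixes every $u_n$. Hence $(u_n)$ is also $\tau p$-minimizing. The only coordinate in which $\tau p$ exceeds $p$ is $j\ne K+1$, so $\tau p\in\mathcal P$. But $(\tau p)_{\varphi(u_n)}=p_j<\max\tau p$ for all $n$, which contradicts (1) at $\tau p$. □

## C Limitations

Like [1, Theorem 4], our results are asymptotic and concern minimization over all measurable models. They give no rate of convergence. For regret bounds and restricted model classes under stronger hypotheses on $\Phi$, see [2, 4].
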